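# Sharp Concentration in the Fourier Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Low degree Fourier expansions give a compact representation of the tables that arise in probabilistic inference. Xue, Ermon, Le Bras, Gomes and Selman proved that a product of factors of width $w$ and gap $1-\eta$ is $\epsilon$-concentrated on degree up to $O(w\log(1/\epsilon)\log_\eta\epsilon)$. We show that degree $w\log_2(1/\epsilon)$ suffices, with no gap assumption and no hidden constant. The bound holds over all finite alphabets and all product distributions, and in this generality its leading constant is optimal for every $w$. For uniform Boolean variables we lower the constant from $1$ to $0.906$, and we determine it exactly for pairwise, $w$-partite and monotone models. The bounds improve on the switching lemma already for unweighted CNF formulas.

## 1 Introduction

Exact inference in a graphical model manipulates tables of exponential size, so approximate algorithms have to compress them. Xue et al. (2016) proposed to keep only the low degree Fourier coefficients of each table. Up to degree $k$ there are about $n^k$ coefficients. A constant factor in the required degree therefore appears in the exponent of the message size.

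As an example, take an Ising model with couplings of strength $J$, with each factor scaled to have maximum $1$. The theorem of Xue et al. guarantees squared error $\epsilon$ at degree $O(\log^2(1/\epsilon)/|J|)$, which deteriorates as the couplings become weaker. We show that degree $2\log_3(1/\epsilon)$ suffices for all graphs, couplings and fields, and that the base $3$ is best possible.

The study of such bounds began with logical formulas. The switching lemma (Håstad, 1987) implies that a CNF of width $w$ is $\epsilon$-concentrated on degree $O(w\log(1/\epsilon))$ (Linial et al., 1993; Mansour, 1995). The textbook derivation gives $10w\log_2(1/\epsilon)+O(w)$ (O'Donnell, 2014, Section 4.4). Tal (2017) obtained bounds for all constant depths that are tight up to the constants in the exponent. Concentration has also been transferred to non-uniform product distributions (Furst et al., 1991; Blais et al., 2010; Chukhin, 2026). Exact constants are known for the number of isolated solutions (Paturi et al., 1997) and for the average sensitivity (Amano, 2011). To our knowledge, they were not known for the Fourier tail.

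In this paper we prove that every product $f$ of $[0,1]$-valued factors of width $w$ satisfies
$$\sum_S 2^{|S|/w}\,\|f^{=S}\|^2\le 1$$
under every product distribution, and that the base $2$ cannot be increased. Here $f^{=S}$ is the Fourier component of $f$ on the set $S$. For uniform Boolean variables we raise the base to $3e^{-1/3}>2.149$, and we find the optimal base for three classes of models. For general uniform Boolean models of width $w\ge3$ we do not determine the optimal base, but show that it lies between $3e^{-1/3}$ and $3$.

The proof writes $f$ as an average of bounded functions, each of which ignores a random set of variables. Unbiased estimation from erased coordinates is familiar from population recovery (Dvir et al., 2012; Moitra & Saks, 2013). Our factor-by-factor construction adapts the signed expansion in Chukhin's "expected CNF mass" lemma, as presented by Li & Zhong (2026, Lemma 3.1). That lemma expands each random restriction of a CNF exactly, and bounds the coefficients on average. Our expansion recovers $f$ only on average, but its bound holds at every input. This is what lets us control squared coefficients without losing in the exponent.

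## 2 Preliminaries

### 2.1 Graphical Models of Bounded Width

Let $x_1,\dots,x_n$ be variables with values in finite sets $\Omega_1,\dots,\Omega_n$, and let $w\ge1$ be an integer. A *model of width $w$* is a function
$$f(\mathbf x)=\prod_{j=1}^m f_j(\mathbf x),$$
where each factor $f_j$ takes values in $[0,1]$ and depends on a set of at most $w$ variables, called its *scope*. Any product of nonnegative factors can be rescaled to this form.

A model is *hard* if all its factors are $\{0,1\}$-valued. Hard models over Boolean variables are exactly the CNFs of width $w$. If $\theta_1,\dots,\theta_m$ are independent and uniform in $(0,1]$, then
$$f(\mathbf x)=\mathbb E_\theta\prod_{j=1}^m\mathbf 1[f_j(\mathbf x)\ge\theta_j].\tag{1}$$
So every model is a convex combination of hard models with the same scopes.

### 2.2 Fourier Transformation under a Product Distribution

Fix a product distribution $\pi=\pi_1\times\dots\times\pi_n$ of full support, and write $\|f\|^2=\mathbb E_\pi[f^2]$. For each $i$, choose an orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of the real functions on $\Omega_i$. The products $\phi_a=\prod_i\phi_{i,a_i}(x_i)$ form an orthonormal basis, so $f=\sum_a\hat f(a)\phi_a$.

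For $S\subseteq[n]=\{1,\dots,n\}$, let $f^{=S}$ be the sum of the terms with $\{i:a_i\ne0\}=S$. If $f$ does not depend on $x_i$, then $f^{=S}=0$ whenever $i\in S$. The *uniform cube* is $\{-1,1\}^n$ with the uniform distribution. There $f^{=S}=\hat f(S)\prod_{i\in S}x_i$ and $\|f^{=S}\|^2=\hat f(S)^2$.

For $z\ge1$ we use the norm
$$N_z(f)=\Big(\sum_S z^{|S|}\|f^{=S}\|^2\Big)^{1/2}.$$
It is nondecreasing in $z$. If $g$ and $h$ depend on disjoint sets of variables, then $N_z(gh)=N_z(g)N_z(h)$.

Let $U\subseteq[n]$, and let $h|_{\mathbf y}$ be the function of $\mathbf x_U$ obtained by fixing the other variables to $\mathbf y$. For $\mathbf y$ drawn according to $\pi$,
$$\mathbb E_{\mathbf y}\,N_z(h|_{\mathbf y})^2=\sum_S z^{|S\cap U|}\|h^{=S}\|^2.\tag{2}$$
Indeed, the coefficient of $\phi_a(\mathbf x_U)$ in $h|_{\mathbf y}$ is $\sum_b\hat h(a,b)\phi_b(\mathbf y)$, whose mean square is $\sum_b\hat h(a,b)^2$.

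## 3 Low Degree Concentration with Sharp Constants

The question in this section is: *at exactly what rate does the Fourier tail of a model of width $w$ decay?*

**Definition 1.** Let $\mathcal W_{>k}[f]=\sum_{|S|>k}\|f^{=S}\|^2$. We call $f$ *$\epsilon$-concentrated on degree up to $k$* if $\mathcal W_{>k}[f]<\epsilon$.

We recall two earlier results for comparison. Our proofs use neither of them.

**Theorem 1** (Linial et al., 1993; Mansour, 1995). *On the uniform cube, every CNF of width $w$ is $\epsilon$-concentrated on degree up to $O(w\log(1/\epsilon))$.*

**Theorem 2** (Xue et al., 2016). *Let $0<\eta<1$, and let $f$ be a model of width $w$ on the uniform cube. If every factor has maximum $1$ and takes no value in $(\eta,1)$, then $f$ is $\epsilon$-concentrated on degree up to $O(w\log(1/\epsilon)\log_\eta\epsilon)$.*

Equation (1), Theorem 1 and the triangle inequality already remove the dependence on $\eta$. That argument inherits the constants of the switching lemma, and finding the true rate takes a different one.

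**Definition 2.** A model $f$ of width $w$ *admits base* $B>1$ if
$$\sum_S B^{|S|/w}\,\|f^{=S}\|^2\le1.$$
In that case $\mathcal W_{>k}[f]<B^{-k/w}$ for all real $k\ge0$. Hence $f$ is $\epsilon$-concentrated on degree up to $w\log_B(1/\epsilon)$ for all $\epsilon\in(0,1)$.

A base $B_0$ admitted by all members of a class is *optimal* if the following holds for every $B>B_0$: there are arbitrarily small $\epsilon$ for which some member is not $\epsilon$-concentrated on degree up to $w\log_B(1/\epsilon)$.

**Theorem 3 (Main).** *Let $f$ be a model of width $w$.*

*(a) Under every product distribution, $f$ admits base $2$. In particular, it is $\epsilon$-concentrated on degree up to $w\log_2(1/\epsilon)$. Moreover, $\|f^{=S}\|\le2^{-|S|/w}$ for every $S$.*

*(b) On the uniform cube, $f$ admits base $3e^{-1/3}$. In particular, it is $\epsilon$-concentrated on degree up to $0.906\,w\log_2(1/\epsilon)$.*

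*(c) For every $w$, the base $2$ in (a) is optimal, even among Boolean models under biased product distributions.*

The proof replaces random restrictions by random labelings.

**Definition 3.** Let $u,t\ge0$. A *labeling* $\omega$ marks each variable as *kept*, *free* or *erased*. These labels have weights $1$, $u$ and $t$, respectively. In a *$(u,t)$-random labeling*, the labels are independent and have probabilities proportional to their weights.

**Definition 4.** Let $U$ be the set of free variables of $\omega$. A *product function* is a function $\prod_{i\in U}g_i(x_i)$ with $g_i:\Omega_i\to[0,1]$, where the empty product is $1$. We call a function $h$ *$\omega$-simple* if

1. $h$ does not depend on the erased variables, and
2. after any assignment to the kept variables, $h$ is a linear combination of product functions whose coefficients have absolute values summing to at most $1$.

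When there are no free variables, the second condition says that $|h|\le1$.

**Lemma 1 (Erasure Lemma).** *Suppose $(1+u+t)^w\le2+wu$. For every model $f$ of width $w$, there are $\omega$-simple functions $\Psi_\omega$ such that*
$$f(\mathbf x)=\mathbb E_\omega\Psi_\omega(\mathbf x)\quad\text{for all }\mathbf x,$$
*where $\omega$ is a $(u,t)$-random labeling.*

The proof is in the supplementary materials. It skips a factor on the labelings that make it inconvenient, and cancels the resulting error on the labelings that keep its whole scope. The next lemma turns this representation into concentration.

**Lemma 2.** *Let $\lambda\ge1$ satisfy $N_\lambda(g)\le1$ for every $i$ and every $g:\Omega_i\to[0,1]$. Suppose $f=\mathbb E_\omega\Psi_\omega$, where $\omega$ is a $(u,t)$-random labeling and each $\Psi_\omega$ is $\omega$-simple. Then*
$$N_z(f)\le1\qquad\text{for}\qquad z=\frac{1+u+t}{1+u/\lambda}.$$

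*Proof.* Let $U$ and $D$ be the sets of free and erased variables of $\omega$. By multiplicativity, every product function has $N_\lambda\le1$. By the triangle inequality, so does every function obtained from $\Psi_\omega$ by fixing the variables outside $U$. Equation (2) then gives
$$\sum_S\lambda^{|S\cap U|}\|\Psi_\omega^{=S}\|^2\le1\quad\text{for every }\omega.\tag{3}$$

Since $\Psi_\omega^{=S}=0$ whenever $S$ meets $D$, we have
$$\|f^{=S}\|\le\mathbb E_\omega\big[\mathbf 1[S\cap D=\emptyset]\,\|\Psi_\omega^{=S}\|\big].\tag{4}$$
The Cauchy–Schwarz inequality yields
$$\|f^{=S}\|^2\le\mathbb E_\omega\big[\mathbf 1[S\cap D=\emptyset]\,\lambda^{-|S\cap U|}\big]\cdot\mathbb E_\omega\big[\lambda^{|S\cap U|}\|\Psi_\omega^{=S}\|^2\big].$$
The labels are independent, so the first expectation equals
$$\Big(\frac{1+u/\lambda}{1+u+t}\Big)^{|S|}=z^{-|S|}.$$
Multiply by $z^{|S|}$, sum over $S$, and apply (3). ∎

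We can now prove the upper bounds in Theorem 3.

For (a), take $u=0$, $t=2^{1/w}-1$ and $\lambda=1$. Both lemmas apply, and they give $N_z(f)\le1$ with $z=2^{1/w}$. Also $\|\Psi_\omega^{=S}\|\le1$ by (3), so (4) gives
$$\|f^{=S}\|\le(1+t)^{-|S|}=2^{-|S|/w}.$$

For (b), let $g$ be a function of one uniform bit, with values $a,b\in[0,1]$. Then
$$N_3(g)^2=\frac{(a+b)^2}{4}+\frac{3(a-b)^2}{4}=a^2+b^2-ab\le\max(a,b)^2\le1,$$
so we may take $\lambda=3$. Set $u=1/w$ and $t=3^{1/w}-1-1/w$. We have $t\ge0$ because $3^{1/w}\ge e^{1/w}\ge1+1/w$. We also have $(1+u+t)^w=3=2+wu$. The two lemmas give $N_z(f)\le1$ with
$$z^w=3\Big(1+\frac1{3w}\Big)^{-w}\ge3e^{-1/3}.$$
Finally, $1/\log_2(3e^{-1/3})<0.906$. Part (c) is proved in Section 5.

On the uniform cube, the exact rate can be found for several common classes. A model is *$w$-partite* if its variables can be colored with $w$ colors so that no scope contains two variables of the same color. It is *monotone* if, after negating some variables, every factor is nonincreasing in every variable.

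**Theorem 4.** *On the uniform cube:*

*(a) $w$-partite models of width $w$ admit base $3$;*

*(b) monotone models of width $w$ admit base $(2^{1+1/w}-1)^w$, which tends to $4$ as $w\to\infty$;*

*(c) all models of width $2$ admit base $3$.*

*Each of these bases is optimal for its class.*

The upper bounds are proved in the supplementary materials, and optimality is proved in Section 5.

## 4 Variable Elimination with Truncated Messages

Normalize variable elimination so that it averages over a variable instead of summing. It then computes $\mathbb E_\pi f$, which on the uniform cube is $2^{-n}$ times the partition function.

Every exact message is a product of some of the factors, averaged over some of the variables. Averaging over $x_i$ deletes the components with $i\in S$ and leaves the others unchanged. So the upper bounds of Theorems 3 and 4 hold for every exact message with the original width $w$, however many variables the message involves.

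We can also bound the accumulated truncation error when a single message is maintained. Let $V_j$ be the set of variables whose last occurrence is in $f_j$, and let $A_jg$ be the average of $f_jg$ over the variables in $V_j$. The exact and truncated messages are
$$M_0=\widetilde M_0=1,\qquad M_j=A_jM_{j-1},\qquad\widetilde M_j=(A_j\widetilde M_{j-1})^{\le k},$$
where $h^{\le k}=\sum_{|S|\le k}h^{=S}$. Both final messages are constants, and $M_m=\mathbb E_\pi f$.

**Theorem 5.** *Let $B$ be a base that Theorem 3 or Theorem 4 provides for $f$. Then*
$$|\widetilde M_m-\mathbb E_\pi f|\le\sqrt m\,B^{-k/(2w)}.$$

*Proof.* The classes in both theorems are closed under deleting factors. Hence $\mathcal W_{>k}[M_j]\le B^{-k/w}$ for every $j$. Write
$$\widetilde M_j-M_j=\big(A_j(\widetilde M_{j-1}-M_{j-1})\big)^{\le k}-\big(M_j-M_j^{\le k}\big).$$
The two terms on the right are orthogonal. Multiplication by $f_j$, averaging and truncation do not increase $\|\cdot\|$. Therefore
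$$\|\widetilde M_j-M_j\|^2\le\|\widetilde M_{j-1}-M_{j-1}\|^2+B^{-k/w}.$$
Summing over $j$ proves the claim. ∎

As in Theorem 2, these errors are absolute. For a nonzero model $f$, relative squared error $\epsilon$ is reached at degree $w\log_B\big(1/(\epsilon\|f\|^2)\big)$.

## 5 Extremal Examples

All our lower bounds come from disjoint copies of a single factor.

**Lemma 3.** *Let $B>1$ and $z=B^{1/w}$. Let $\psi$ be a factor on $w$ variables with $N_z(\psi)>1$, and let $F_m$ be the product of $m$ copies of $\psi$ on disjoint sets of variables. Then there are arbitrarily small $\epsilon$ for which some $F_m$ is not $\epsilon$-concentrated on degree up to $w\log_B(1/\epsilon)$.*

*Proof.* Suppose not. Taking $\epsilon=z^{-k}$, we find an integer $k_0\ge0$ such that $\mathcal W_{>k}[F_m]<z^{-k}$ for all integers $k\ge k_0$ and all $m$. Together with $\|F_m\|\le1$, this gives
$$z^d\sum_{|S|=d}\|F_m^{=S}\|^2\le z^{k_0+1}\quad\text{for every }d.$$
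Summing over $0\le d\le mw$, we obtain
$$N_z(\psi)^{2m}=N_z(F_m)^2\le(mw+1)z^{k_0+1},$$
which fails for large $m$. ∎

### 5.1 Disjoint Clauses

Let the variables be Boolean with $\Pr[x_i=1]=p$. Let $T$ be the indicator of $x_1=\dots=x_w=1$, and put $\psi=1-T$. The indicator of $x_i=1$ has $N_z^2=p^2+zp(1-p)$, so
$$N_z(\psi)^2=1-2\,\mathbb E T+N_z(T)^2=1+p^w\big[(p+z(1-p))^w-2\big].$$

If $z^w>2$, this exceeds $1$ for all sufficiently small $p>0$. Lemma 3 then proves Theorem 3(c).

For $p=1/2$, it exceeds $1$ whenever $z>2^{1+1/w}-1$. The models $F_m$ are monotone, so the base in Theorem 4(b) is optimal.

### 5.2 Disjoint Parity Constraints

On the uniform cube, let $\psi=(1+x_1\cdots x_w)/2$. Then $N_z(\psi)^2=(1+z^w)/4$, which exceeds $1$ whenever $z^w>3$. The models $F_m$ are $w$-partite. Hence the bases in Theorem 4(a) and 4(c) are optimal, and the base in Theorem 3(b) cannot be raised above $3$.

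The top coefficient of $F_m$ has degree $mw$ and equals $2^{-m}$. So the bound on individual components in Theorem 3(a) is attained on the uniform cube.

## 6 Conclusion

A model of width $w$ has Fourier weight less than $2^{-k/w}$ above degree $k$. This holds for all factor values, finite alphabets and product distributions, and no faster exponential rate holds in that generality. The bound carries over to the messages of variable elimination. On the uniform cube the decay is strictly faster. We conjecture that the optimal base there is $3$ for every width, as we have proved for pairwise and $w$-partite models.

## Supplementary Materials

### Proof of Lemma 1

We use two closure properties of simple functions.

**(P1)** If $h$ is $\omega$-simple, and $\omega'$ is obtained by relabeling some variables as kept, then $h$ is $\omega'$-simple. Indeed, fixing a formerly erased variable has no effect. Fixing a formerly free variable turns a product function into a product function of the remaining free variables, multiplied by a number in $[0,1]$.

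**(P2)** Suppose $h$ is $\omega$-simple, and the scope of a factor $\psi$ has one free variable and no erased variable. Then $\psi h$ is $\omega$-simple. Indeed, once the kept variables are fixed, $\psi$ is a $[0,1]$-valued function of one free variable. Multiplication by it maps product functions to product functions.

We argue by induction on the number of factors. For the empty product, take $\Psi_\omega=1$.

Suppose $f=\mathbb E_\omega\Psi_\omega$ with each $\Psi_\omega$ being $\omega$-simple. Let $\psi$ be a further factor, whose scope $C$ has size $d\le w$. Write $\omega=(\sigma,\tau)$, where $\sigma$ labels $C$ and $\tau$ labels the other variables. Let $\operatorname{wt}(\sigma)$ be the product of the weights of the labels in $\sigma$. We call $\sigma$

- *clean* if all variables of $C$ are kept;
- *unary* if one variable of $C$ is free and the others are kept;
- *bad* otherwise.

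The clean pattern has weight $1$, and the unary patterns have total weight $du$. So the bad patterns have total weight
$$\beta_d=(1+u+t)^d-1-du.$$
Since $\beta_{d+1}-\beta_d=(u+t)(1+u+t)^d-u\ge0$, the hypothesis gives $\beta_d\le\beta_w\le1$.

Define
$$\Psi'_{\sigma,\tau}=\begin{cases}\Psi_{\sigma,\tau}&\text{if $\sigma$ is bad},\\[2pt]\psi\,\Psi_{\sigma,\tau}&\text{if $\sigma$ is unary},\\[2pt]\psi\,\Psi_{\sigma,\tau}-(1-\psi)\displaystyle\sum_{\sigma'\text{ bad}}\operatorname{wt}(\sigma')\,\Psi_{\sigma',\tau}&\text{if $\sigma$ is clean}.\end{cases}$$

We first check the expectation. Fix $\tau$ and expand $\sum_\sigma\operatorname{wt}(\sigma)\Psi'_{\sigma,\tau}$. For clean or unary $\sigma$, the function $\Psi_{\sigma,\tau}$ appears with multiplier $\operatorname{wt}(\sigma)\psi$. For bad $\sigma$, it appears with multiplier $\operatorname{wt}(\sigma)-(1-\psi)\operatorname{wt}(\sigma)$, which is again $\operatorname{wt}(\sigma)\psi$. Thus
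$$\sum_\sigma\operatorname{wt}(\sigma)\Psi'_{\sigma,\tau}=\psi\sum_\sigma\operatorname{wt}(\sigma)\Psi_{\sigma,\tau}.$$
Dividing by $(1+u+t)^d$ and averaging over $\tau$ gives $\mathbb E_\omega\Psi'_\omega=\psi f$.

It remains to check that $\Psi'_\omega$ is $\omega$-simple. For bad $\sigma$ this is the induction hypothesis, and for unary $\sigma$ it is (P2).

Let $\sigma$ be clean. By (P1), every $\Psi_{\sigma',\tau}$ is $(\sigma,\tau)$-simple. The factor $\psi$ depends only on kept variables, so $\Psi'_{\sigma,\tau}$ does not depend on the erased ones. Once the kept variables are fixed, $\psi$ is a constant in $[0,1]$. Then $\Psi'_{\sigma,\tau}$ is a linear combination of product functions whose coefficients have absolute values summing to at most
$$\psi+(1-\psi)\beta_d\le1.$$
This completes the induction. ∎

### Proof of Theorem 4

Optimality was shown in Section 5, so only the upper bounds remain.

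**(a) Partite models.** Let $U_1,\dots,U_w$ be the color classes. After the variables outside $U_c$ are fixed, each factor depends on at most one variable. So $f$ becomes a product function times a constant in $[0,1]$. This has $N_3\le1$, by the one-bit computation in the proof of Theorem 3(b). By (2),
$$\sum_S3^{|S\cap U_c|}\hat f(S)^2\le1\quad\text{for each }c.$$
The arithmetic–geometric mean inequality gives $3^{|S|/w}\le\frac1w\sum_c3^{|S\cap U_c|}$. Averaging over $c$ proves (a).

**(b) Monotone models.** Negating variables does not change $N_z$, and thresholding a nonincreasing factor leaves it nonincreasing. By (1) and the triangle inequality, we may therefore assume that $f$ is hard and has nonincreasing factors.

In the coordinates $y_i=(1+x_i)/2\in\{0,1\}$, such an $f$ is a product of clauses $1-\prod_{i\in C}y_i$ with $|C|\le w$. This class is closed under fixing variables. Let $P(\mathbf y)$ be the multilinear polynomial that agrees with $f$ on $\{0,1\}^n$, and let $r=2^{1/w}$. We claim that
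$$|P(\mathbf y)|\le1\quad\text{for all }\mathbf y\in\{0,r\}^n.\tag{5}$$

We use induction on $n$. The claim is clear if $f$ is constant. If some $y_i=0$, we fix that variable and apply the induction hypothesis. So assume that all $y_i=r$, and take a clause with $C=\{i_1,\dots,i_d\}$, where $1\le d\le w$.

We split according to the first variable of $C$ that equals $0$, as in the branching rule of Monien & Speckenmeyer (1985):
$$P(\mathbf y)=\sum_{l=1}^dy_{i_1}\cdots y_{i_{l-1}}(1-y_{i_l})\,P_l(\mathbf y).$$
Here $P_l$ is $P$ with $y_{i_1},\dots,y_{i_{l-1}}$ set to $1$ and $y_{i_l}$ set to $0$. Both sides are multilinear and agree on $\{0,1\}^n$, so this is an identity of polynomials. The induction hypothesis gives
$$|P(\mathbf y)|\le\sum_{l=1}^dr^{l-1}(r-1)=r^d-1\le1,$$
which proves (5).

Now let $Y_1,\dots,Y_n$ be independent, with $Y_i=r$ with probability $1/(2r)$ and $Y_i=0$ otherwise. The variables $X_i=2Y_i-1$ have mean $0$ and second moment $2r-1$. Since $P(\mathbf Y)=\sum_S\hat f(S)\prod_{i\in S}X_i$, we conclude that
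$$\sum_S(2r-1)^{|S|}\hat f(S)^2=\mathbb E\,P(\mathbf Y)^2\le1.$$

**(c) Pairwise models.** By (1), it suffices to treat 2-CNFs. Put
$$z=\sqrt3,\qquad N=N_z,\qquad\langle g,h\rangle=\sum_Sz^{|S|}\hat g(S)\hat h(S).$$
This inner product is multiplicative over disjoint sets of variables.

We view a literal $a$ as a $\{0,1\}$-valued function, with negation $\bar a=1-a$. Then $\langle a,a\rangle=\kappa$ and $\langle a,\bar a\rangle=-\nu$, where
$$\kappa=\frac{z+1}4,\qquad\nu=\frac{z-1}4,\qquad2\kappa^2+2\nu^2=\frac{z^2+1}4=1.$$

We prove $N(f)\le1$ by induction on the number of variables. Discard tautological clauses and repeated literals. Three cases are immediate.

- If $f$ is constant, the claim is clear.
- If $f$ has a unit clause $a$, then $f=ag$ for a 2-CNF $g$ in the other variables. So $N(f)^2\le\kappa<1$.
- If no variable occurs with both signs, then $f$ is monotone. Part (b) applies because $2\sqrt2-1>\sqrt3$.

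We may now assume that every clause has two distinct variables, and that some literal $v$ occurs along with $\bar v$. Let $L_1$ be the set of literals $a$ for which $\bar v\vee a$ is a clause. Let $L_0$ be the set of literals $b$ for which $v\vee b$ is a clause. Both sets are nonempty.

Write $f=vh_1+\bar vh_0$, where $h_s$ is the restriction of $f$ to $v=s$. Then
$$N(f)^2=\kappa\big(N(h_0)^2+N(h_1)^2\big)-2\nu\langle h_0,h_1\rangle.\tag{6}$$
If $L_s$ contains a literal and its negation, then $h_s=0$. Otherwise $h_s$ is the product of the literals in $L_s$, which lie on distinct variables, and a 2-CNF in the remaining variables. In both cases, induction gives $N(h_s)^2\le\kappa^{|L_s|}$.

If $|L_0|+|L_1|\ge3$, then (6) and the Cauchy–Schwarz inequality give
$$N(f)^2\le\kappa^2+\kappa^3+2\nu\kappa^{3/2}<0.467+0.319+0.207<1.$$

Otherwise $L_1=\{a\}$ and $L_0=\{b\}$. Then $h_1=ag$ and $h_0=bg$, where $g$ is the conjunction of the clauses that contain neither $v$ nor $\bar v$. By (6) and $2\kappa^2+2\nu^2=1$, it suffices to show that $\langle h_0,h_1\rangle\ge-\nu$. Every restriction of $g$ has $N\le1$ by induction. There are three possibilities.

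- If $b=a$, then $\langle h_0,h_1\rangle=N(h_0)^2\ge0$.

- If $b=\bar a$, then $\langle h_0,h_1\rangle=-\nu\,\langle g|_{a=0},\,g|_{a=1}\rangle\ge-\nu$.

- If $a$ and $b$ lie on different variables, let $g_{ij}$ be the restriction of $g$ to $a=i$ and $b=j$. Then
$$h_1=ab\,g_{11}+a\bar b\,g_{10},\qquad h_0=ab\,g_{11}+\bar ab\,g_{01}.$$
Expanding, and using $\langle p,q\rangle\ge-\frac14N(p-q)^2$, we obtain
$$\langle h_0,h_1\rangle=\langle\kappa g_{11}-\nu g_{01},\ \kappa g_{11}-\nu g_{10}\rangle\ge-\frac{\nu^2}4N(g_{10}-g_{01})^2\ge-\nu^2\ge-\nu.$$

This completes the induction and the proof of Theorem 4. ∎
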